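# A Short Proof of Opportunistic Approachability by Calibrated Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernstein, Mannor and Shimkin showed that an agent who responds to slowly varying calibrated forecasts is opportunistic: if the opponent's block frequencies stay near a convex set $Q$, then the average reward approaches a target determined by $Q$, which need not be known. We give a short proof of this theorem. The calibration property is applied to one function, built from the projection onto $Q$. This replaces the limiting joint distributions and the variability ordering of the original argument, and it covers statistically restricted opponents as well. We also construct the required forecasters by linear interpolation, which replaces a perturbation analysis of Markov chains and gives every variation exponent below one.

*Keywords:* approachability; calibration; restricted opponents

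## 1. Introduction

In the approachability problem of Blackwell [3], an agent tries to steer the average of a vector reward to a target set, whatever his opponent does. Bernstein et al. [2] asked for more. When the opponent's play turns out to be restricted, the agent should reach a smaller set, without being told of the restriction. Their strategy responds at each stage to a calibrated forecast of the opponent's action. The following example of theirs shows where the difficulty lies.

**Example 1** ([2, Example 11]). Let $r(0,0)=2$, $r(1,1)=-2$ and $r(0,1)=r(1,0)=0$. The agent wants an average reward of absolute value at least 1, and plays the action that the forecast deems more likely. Suppose the opponent plays $001001\ldots$. The constant forecast $(2/3,1/3)$ yields the average $4/3$, whereas perfect forecasts yield only $2/3$. Both are calibrated along this sequence.

Thus calibration alone cannot exploit a restriction on the observed frequencies. The main theorem of [2], Theorem 5 there, states that it can if the distribution of the forecast varies slowly. Its proof forms the joint empirical law of the block frequencies and the forecast distributions, which is a measure on $\Delta(\mathcal Z)\times\Delta(\Delta(\mathcal Z))$. It passes to a limiting set of such measures, characterizes that set by conditional expectations, derives a variability ordering, and transfers the ordering back to the realized forecasts. Slowly varying forecasters are then obtained from an internal no-regret algorithm, by estimating the sensitivity of its stationary distributions.

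This paper makes two contributions.

- We prove the theorem from one elementary lemma and one inequality for the projection onto $Q$. The same proof gives the result for statistically restricted play [2, Corollary 2]. A single null set serves all restriction sets and all partitions.
- We construct slowly varying calibrated forecasters for every finite action set and every exponent $\xi<1$. The analysis in [2, §5.2 and Appendix C] is carried out for two actions, a fixed grid and $\xi=1/2$, and it takes a limiting condition number to be finite.

Responding to calibrated forecasts as an approachability strategy is due to Perchet [10], and Step 1 of our proof is the standard argument for it. From [2] we keep the plan of showing that the forecasts inherit the restriction, and the idea of freezing the forecast distribution on each block. We use none of its lemmas. Testing calibration with continuous functions is familiar from Kakade and Foster [6] and Foster and Hart [5], and the projection inequality is the one behind Blackwell's strategy. Our forecaster starts from the construction of Mannor and Stoltz [7], which follows Foster [4]. Running an algorithm on epochs of growing length is also a standard device; see, e.g., Mannor et al. [8].

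Principato and Stoltz [11] revisit the calibrated strategy under restrictions on the opponent's mixed actions, which is the easier, statistical case. Mannor et al. [8] and Marinov et al. [9] obtain related guarantees, with convergence rates, by running regret minimizers in epochs. Their results concern other strategies and do not yield the theorem on calibrated play. The simplification claimed here is for the empirical case of that theorem, of which we know no proof other than the original one.

Section 2 recalls the model. Section 3 states and proves the theorem, §4 constructs the forecasters, and §5 concludes. The appendices are not needed for these proofs. Appendix A justifies two conventions in the statement, and Appendix B treats the general reward bound of [2, Theorem 4].

## 2. Review of opportunistic approachability

The agent and the opponent have finite action sets $\mathcal A$ and $\mathcal Z$. The reward $r:\mathcal A\times\mathcal Z\to\mathbb R^\ell$ is extended bilinearly to mixed actions. We write $\Delta=\Delta(\mathcal Z)$ and identify each $z\in\mathcal Z$ with a vertex of $\Delta$. Norms and distances are Euclidean, so $\Delta$ has diameter at most $\sqrt2$.

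At stage $k$, the players use mixed actions $p_k$ and $q_k$, and the opponent's realized action is $z_k$. As in [2], results are stated for
$$\bar r_n=\frac1n\sum_{k=1}^n r(p_k,z_k).$$
Our only probabilistic tool is the *strong law*: the averages of a uniformly bounded martingale difference sequence tend to zero almost surely. In particular, the results carry over to the realized average reward.

### 2.1. Restricted play

A *partition* $\{\tau_m\}$ divides the stages into consecutive blocks of lengths $\tau_1,\tau_2,\ldots$. Block $m$ ends at stage $n_m=\tau_1+\dots+\tau_m$, and $\hat q_m$ denotes the average of $z_k$ over that block.

**Definition 1 (Restricted Play).** Let $Q\subseteq\Delta$ be nonempty and convex. Along a given sample path, the play is *statistically $Q$-restricted* if
$$\frac1n\sum_{k=1}^n d(q_k,Q)\to0.$$
It is *empirically $Q$-restricted* with respect to $\{\tau_m\}$ if
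$$\frac1{n_M}\sum_{m=1}^M\tau_m\,d(\hat q_m,Q)\to0 .$$

### 2.2. Responses and targets

Fix a closed set $S\subseteq\mathbb R^\ell$ and a *response function*, namely, a Borel map $p^*:\Delta\to\Delta(\mathcal A)$ with $r^*(q):=r(p^*(q),q)\in S$ for all $q$. The piecewise continuity assumed in [2] will not be needed.

**Definition 2 (Closed Convex Image).** For nonempty $Q\subseteq\Delta$, let
$$R^\epsilon(Q)=\overline{\operatorname{conv}}\,\{r^*(q):q\in\Delta,\ d(q,Q)\le\epsilon\},\qquad R^+(Q)=\bigcap_{\epsilon>0}R^\epsilon(Q).$$

The closure appears in the name of this set in [2], though not in its formula. It is made explicit in [11], and it cannot be omitted (Example 2). Note that $R^+(Q)\subseteq\operatorname{conv}(S)$, and that $R^+(\{q\})=\{r^*(q)\}$ when $r^*$ is continuous at $q$.

## 3. Approachability by calibrated play

### 3.1. The forecaster and the algorithm

Let $\mathcal F_k$ be generated by the forecasts and actions up to stage $k$. At stage $k$, a *forecaster* selects a distribution $\eta_k$ on $\Delta$ and the opponent selects $q_k$, both $\mathcal F_{k-1}$-measurable. The forecast $y_k\sim\eta_k$ and the action $z_k\sim q_k$ are drawn independently given $\mathcal F_{k-1}$. The agent plays
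$$p_k=p^*(y_k).\tag{1}$$

**Definition 3 (Calibration).** The forecaster is *calibrated* if, for each strategy of the opponent and each Borel set $B\subseteq\Delta$,
$$\frac1n\sum_{k=1}^n\mathbb I\{y_k\in B\}(z_k-y_k)\to0\quad\text{a.s.}\tag{2}$$

**Assumption 1 (Slow Variation).** There are $\xi\in(0,1]$, $C$ and $n_0$ such that
$$\|\eta_n-\eta_{n-1}\|_{\rm TV}:=\sup_B|\eta_n(B)-\eta_{n-1}(B)|\le Cn^{-\xi}\qquad\text{for } n\ge n_0 .$$

### 3.2. Approachability result

**Theorem 1.** *Let the agent play (1) with any calibrated forecaster, and fix a strategy of the opponent. With probability one,*
$$d(\bar r_n,R^+(Q))\to0$$
*holds simultaneously for all nonempty convex $Q\subseteq\Delta$ such that either*

(i) *the play is statistically $Q$-restricted, or*

(ii) *Assumption 1 holds, and the play is empirically $Q$-restricted with respect to some partition with $\tau_m=o(n_m^\xi)$.*

Part (i) is Corollary 2 of [2]. With $Q=\Delta$, it shows that $\operatorname{conv}(S)$ is always approached.

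Part (ii) contains both cases of Theorem 5 of [2]. Bounded lengths clearly satisfy $\tau_m=o(n_m^\xi)$. For lengths of order $m^\nu$, the time $n_m$ is of order $m^{\nu+1}$, so the condition is exactly $\xi>\nu/(\nu+1)$. An exponent $\xi>1$ may be replaced by 1 in both cases. The growth condition is written as $\tau_m=O(m^\nu)$ in [2], where the proof takes $\tau_m=m^\nu$. It must be read as an order of growth, since the conclusion fails under an upper bound alone (Example 3).

### 3.3. Proofs

We first extend calibration from sets to functions. We then apply it twice: to compare the rewards with $r^*(y_k)$, and to show that the forecasts stay near $Q$.

Write $u_k\simeq v_k$ if $\frac1n\sum_{k\le n}(u_k-v_k)\to0$. A *test* is a bounded Borel function $\phi:\Delta\times\Delta\to\mathbb R$ that is affine in its second argument. For a distribution $\eta$ on $\Delta$, put $\phi(\eta,x)=\int\phi(y,x)\,\eta(dy)$.

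**Lemma 1.** *For a calibrated forecaster and any test $\phi$, almost surely,*
$$\phi(y_k,y_k)\simeq\phi(y_k,z_k)\simeq\phi(y_k,q_k)\simeq\phi(\eta_k,z_k).\tag{3}$$
*A single null set serves all continuous tests.*

**Proof.** Write $\phi(y,x)=\langle g(y),x\rangle$, where $g(y)=(\phi(y,z))_{z\in\mathcal Z}$. On any sample path, each relation in (3) is preserved under uniform limits of $g$.

If $g$ takes finitely many values, the first relation follows from (2) by linearity. Every bounded Borel $g$ is a uniform limit of a sequence of such functions, so the relation holds in general.

The last three terms of (3) all have conditional expectation $\phi(\eta_k,q_k)$ given $\mathcal F_{k-1}$. The other two relations therefore follow from the strong law.

The final claim holds because the continuous functions $g$ have a countable uniformly dense subset. □

**Proof of Theorem 1.** Fix a sample path on which (3) holds for all continuous tests and for the $\ell$ coordinates of $(y,x)\mapsto r(p^*(y),x)$. The rest of the proof is deterministic.

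*Step 1: The rewards.* For these $\ell$ tests, the first relation in (3) reads
$$r(p_k,z_k)\simeq r^*(y_k).\tag{4}$$

*Step 2: The forecasts.* We claim that $d(y_k,Q)^2\simeq0$. Let $\Pi$ be the projection onto the closure of $Q$, and take the continuous test
$$\phi(y,x)=\langle y-\Pi y,\;x-\Pi y\rangle .$$
Clearly $|\phi|\le2$. By convexity, $\langle y-\Pi y,\Pi x-\Pi y\rangle\le0$. Hence
$$\phi(y,y)=d(y,Q)^2,\qquad \phi(y,x)\le\langle y-\Pi y,\,x-\Pi x\rangle\le\sqrt2\,d(x,Q).\tag{5}$$

In case (i), the claim follows at once from (3) and (5):
$$0\le d(y_k,Q)^2\simeq\phi(y_k,q_k)\le\sqrt2\,d(q_k,Q)\simeq0 .$$

In case (ii), we use instead $d(y_k,Q)^2\simeq\phi(\eta_k,z_k)$. Since $\tau_m=o(n_m)$, we have $n_{m-1}/n_m\to1$. For large $m$ and every $k$ in block $m$, Assumption 1 gives
$$\|\eta_k-\eta_{n_m}\|_{\rm TV}\le\delta_m:=C\tau_m/n_{m-1}^{\xi},$$
and $\delta_m\to0$. Replacing $\eta_k$ by $\eta_{n_m}$ thus changes $\phi(\eta_k,z_k)$ by at most $4\delta_m$. Since $\phi$ is affine in its second argument, (5) yields
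$$\sum_{k=n_{m-1}+1}^{n_m}\phi(\eta_k,z_k)\le\tau_m\big(\phi(\eta_{n_m},\hat q_m)+4\delta_m\big)\le\tau_m\big(\sqrt2\,d(\hat q_m,Q)+4\delta_m\big).$$
Summing over the blocks gives $\sum_{k\le n_M}d(y_k,Q)^2=o(n_M)$. The terms are nonnegative and $n_{M-1}/n_M\to1$, so the claim follows.

*Step 3: The target.* Fix $\epsilon>0$. By Step 2, the stages with $d(y_k,Q)>\epsilon$ have density zero. At all other stages, $r^*(y_k)$ lies in the closed convex set $R^\epsilon(Q)$. By (4), every limit point of $\bar r_n$ therefore lies in $R^\epsilon(Q)$. As $\epsilon$ is arbitrary, every limit point lies in $R^+(Q)$. Since $\bar r_n$ is bounded, the theorem follows. □

## 4. A construction of slowly varying calibrated forecasters

In this section, we show that the hypothesis of Theorem 1(ii) can be met.

**Theorem 2.** *For each $\xi\in(0,1)$, there is a calibrated forecaster with $\|\eta_n-\eta_{n-1}\|_{\rm TV}\le n^{-\xi}$ for all $n\ge2$. Its distribution $\eta_n$ depends only on $z_1,\dots,z_{n-1}$.*

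We update an ordinary forecaster once per epoch, and spend a vanishing fraction of each epoch moving from the old distribution to the new one. No stability is required of the ordinary forecaster.

The ordinary forecaster is that of Mannor and Stoltz [7]. We include its proof because our outcomes are arbitrary points of $\Delta$. It rests on the following deterministic form of Blackwell's theorem ([3]; see also [1]).

> Let $u(\lambda,x)$ be a biaffine map from a product of two finite-dimensional simplices to a Euclidean space, and let $K$ be compact and convex. Suppose that for each $x$ there is a $\lambda$ with $u(\lambda,x)\in K$. Then there are a constant $c$ and a rule choosing $\lambda_j$ from $x_1,\dots,x_{j-1}$ such that $d\big(\frac1J\sum_{j\le J}u(\lambda_j,x_j),K\big)\le c/\sqrt J$ for all $J$ and all sequences $(x_j)$.

**Lemma 2.** *There is a rule choosing a finitely supported distribution $\lambda_j$ on $\Delta$ from $x_1,\dots,x_{j-1}\in\Delta$ such that, for every sequence $(x_j)$ and every Borel set $B$,*
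$$E_J:=\sum_{j=1}^J e_j=o(J),\qquad\text{where } e_j=\int_B(x_j-y)\,\lambda_j(dy).$$

**Proof.** For $i\ge1$, let $G$ be a finite $1/i$-net of $\Delta$. For $\lambda\in\Delta(G)$, put
$$u(\lambda,x)=\big(\lambda(y)(x-y)\big)_{y\in G},\qquad K=\Big\{(v_y)_{y\in G}:\sum_y\|v_y\|\le1/i\Big\}.$$
If $\lambda$ is concentrated on a net point nearest to $x$, then $u(\lambda,x)\in K$. Blackwell's theorem thus gives a rule $i$ and a constant $b_i>0$ such that, for all $J$, $B$ and $(x_j)$,
$$\|E_J\|\le J/i+c\sqrt{|G|J}\le2J/i+b_i .$$

Run rules $1,2,\ldots$ in succession, starting each afresh and using rule $i$ for $\lceil i(b_1+\dots+b_{i+1})\rceil$ steps. Let $i(j)$ be the rule used at step $j$, so that $i(j)\to\infty$. If $i(J)=i+1\ge2$, then $b_1+\dots+b_{i+1}\le J/i$, and so
$$\|E_J\|\le\sum_{j\le J}\frac{2}{i(j)}+\frac Ji=o(J).\qquad\square$$

**Proof of Theorem 2.** Choose a positive integer $s$ with $s/(s+2)\ge\xi$. Divide the stages into epochs, the $j$th of length $j^{s+1}$. Let $x_j$ be the average of $z_k$ over epoch $j$, let $\lambda_j$ be given by Lemma 2, and put $\lambda_0=\lambda_1$. If $n$ is the $t$th stage of epoch $j$, set
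$$\eta_n=\lambda_{j-1}+\min\{1,\,t/j^{s}\}\,(\lambda_j-\lambda_{j-1}).$$
Each epoch $j$ ends at $\lambda_j$, and $n\le j^{s+2}$ throughout that epoch. Hence $\|\eta_n-\eta_{n-1}\|_{\rm TV}\le j^{-s}\le n^{-\xi}$.

To check calibration, fix $B$ and let $n$ lie in epoch $J+1$, so that $n\ge J^{s+2}/(s+2)$. In epoch $j$, we have $\eta_k=\lambda_j$ at all but at most $j^s$ stages. These exceptional stages and the unfinished epoch together comprise $O(J^{s+1})$ stages. Therefore
$$\sum_{k=1}^n\int_B(z_k-y)\,\eta_k(dy)=\sum_{j=1}^Jj^{s+1}e_j+O(J^{s+1}).$$
Summation by parts bounds the norm of the last sum by $2J^{s+1}\max_{j\le J}\|E_j\|=o(J^{s+2})$. So the left side is $o(n)$ on every path. Finally,
$$\mathbb I\{y_k\in B\}(z_k-y_k)-\int_B(z_k-y)\,\eta_k(dy)$$
is a bounded martingale difference sequence, and the strong law gives (2). □

**Corollary 1.** *For each $\xi\in(0,1)$, the agent has a strategy under which, almost surely, $d(\bar r_n,R^+(Q))\to0$ whenever the play is statistically $Q$-restricted, or is empirically $Q$-restricted with respect to a partition with $\tau_m=o(n_m^\xi)$.*

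**Proof.** Combine Theorems 1 and 2. □

Block lengths of any prescribed order $m^\nu$ can thus be accommodated. The exponent $\xi=1/2$ of [2] allows only $\nu<1$.

## 5. Conclusion

The opportunistic property of calibrated play comes down to (5). A forecast outside $Q$ errs in a known direction against every point of $Q$, and calibration forbids such errors on a positive fraction of the stages. Slow variation serves only to replace the actions by their block averages, and it can be obtained by interpolation. Our argument is asymptotic. For convergence rates and efficient algorithms, see [8, 9].

## Appendix A. The two conventions are necessary

Let $\mathcal A=\mathcal Z=\{0,1\}$, and identify a mixed action with the probability of action 1. Take $r(a,z)=(a,z)$, $S=[0,1]^2$ and $p^*(q)=\mathbb I\{q>0\}$. This response is piecewise continuous, and $r^*(q)=(\mathbb I\{q>0\},q)$.

**Example 2 (The Closure).** Without the closure in Definition 2, the set $R^+(\{0\})$ would be $\{(0,0)\}$.

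Let $U_n$ be uniform on $(0,1/n]$, let $\eta_n'$ be given by Theorem 2, and put $\eta_n=(1-w_n)U_n+w_n\eta'_n$. Here $w_n=0$ until the opponent has played 1, and $w_n=\min\{1,w_{n-1}+1/n\}$ afterwards. Assumption 1 holds with $C=2$. The forecaster is calibrated, since on each path either $|z_n-y_n|\le1/n$ for all $n$, or $\eta_n=\eta_n'$ eventually.

If the opponent always plays 0, the play is $\{0\}$-restricted in both senses. Yet $\bar r_n=(1,0)$ for all $n$.

**Example 3 (The Order of Growth).** Let $m_1=1$ and $m_{j+1}=2m_j^3$, and put $\tau_m=2(m_j^3+m)$ for $m_j\le m<m_{j+1}$. These lengths are strictly increasing, and $\tau_m\le4m^3$. The opponent plays 0 in the first half of each block and 1 in the second half, so that $\hat q_m=1/2$ for all $m$.

Block $m=m_{j+1}$ is preceded by at most $4m^2$ stages, and its first half has at least $m^3$ stages. At its midpoint, the second coordinate of $\bar r_n$ is therefore at most $4/m$. Hence no strategy approaches $R^+(\{1/2\})=\{(1,1/2)\}$, although $\tau_m=O(m^3)$ and Theorem 2 supplies forecasters with $\xi>3/4$.

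## Appendix B. The reward bound for a general opponent

Theorem 4 of [2] locates $\bar r_n$ in terms of the empirical law of the opponent's mixed actions. It needs a correction when $r^*$ is discontinuous. We show this, and then derive a corrected version from Lemma 1.

Call a pair $(X,Y)$ of $\Delta$-valued random variables *admissible at time $n$* if $X$ has law $\frac1n\sum_{k\le n}\delta_{q_k}$ and $\mathbb E[X\mid Y]=Y$. Let $R_n^+$ be the set of vectors $\mathbb E F(Y)$, where $(X,Y)$ is admissible and $F$ is Borel with $F(y)\in R^+(\{y\})$ for all $y$. Define $R_n^\epsilon$ likewise, with $R^\epsilon$ in place of $R^+$. The assertion in [2] is that $d(\bar r_n,R_n^+)\to0$ almost surely.

**Example 4.** In Example 2, replace $U_n$ by the point mass at 0, and let $q_k=4^{-k}$. With probability at least $2/3$, the opponent never plays 1, and then $\bar r_n=(0,0)$ for all $n$. But every admissible $Y$ is at least $4^{-n}>0$, so every point of $R_n^+$ has first coordinate 1.

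**Proposition 1.** *Let the agent play (1) with a calibrated forecaster. Almost surely, $d(\bar r_n,R_n^\epsilon)\to0$ for every $\epsilon>0$. If $r^*$ is continuous, then also $d(\bar r_n,R_n^+)\to0$.*

**Proof.** For each rational $\delta>0$, partition $\Delta$ into finitely many Borel cells of diameter at most $\delta$. Fix a path on which (4) holds, and on which (3) holds for the coordinates of $\mathbb I\{y\in B\}(x-y)$ for all these cells $B$.

Fix $\delta$, and let $I$ be uniform on $\{1,\dots,n\}$. Let $X=q_I$, and let $Y$ be the conditional expectation of $X$ given the cell that contains $y_I$. The pair is admissible, and by (3),
$$\mathbb E\|Y-y_I\|\le\delta+\sum_B\Big\|\frac1n\sum_{k=1}^n\mathbb I\{y_k\in B\}(q_k-y_k)\Big\|=\delta+o(1).$$

Put $W=r^*(y_I)$ if $\|Y-y_I\|\le\epsilon$, and $W=r^*(Y)$ otherwise. Then $\mathbb E[W\mid Y]\in R^\epsilon(\{Y\})$, so $\mathbb EW\in R_n^\epsilon$. With $\rho$ the diameter of the set of rewards, Markov's inequality gives
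$$\Big\|\mathbb EW-\frac1n\sum_{k=1}^nr^*(y_k)\Big\|\le\frac{\rho\,(\delta+o(1))}{\epsilon}.$$
The first claim follows from (4) by letting $n\to\infty$ and then $\delta\to0$.

If $r^*$ has modulus of continuity $\omega$, then each point $\mathbb EF(Y)$ of $R_n^\epsilon$ lies within $\omega(\epsilon)$ of $\mathbb E\,r^*(Y)\in R_n^+$. Letting $\epsilon\to0$ gives the second claim. □

## References

[1] Abernethy J, Bartlett PL, Hazan E (2011) Blackwell approachability and no-regret learning are equivalent. *Proc. 24th Annual Conf. Learn. Theory*, 27–46.

[2] Bernstein A, Mannor S, Shimkin N (2014) Opportunistic approachability and generalized no-regret problems. *Math. Oper. Res.* 39(4):1057–1083.

[3] Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6:1–8.

[4] Foster DP (1999) A proof of calibration via Blackwell's approachability theorem. *Games Econom. Behav.* 29:73–78.

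[5] Foster DP, Hart S (2021) Forecast hedging and calibration. *J. Political Econom.* 129(12):3447–3490.

[6] Kakade SM, Foster DP (2008) Deterministic calibration and Nash equilibrium. *J. Comput. System Sci.* 74(1):115–130.

[7] Mannor S, Stoltz G (2010) A geometric proof of calibration. *Math. Oper. Res.* 35(4):721–727.

[8] Mannor S, Perchet V, Stoltz G (2014) Approachability in unknown games: Online learning meets multi-objective optimization. arXiv:1402.2043.

[9] Marinov TV, Mohri M, Okoroafor P, Schneider J, Zimmert J (2026) Efficient opportunistic approachability. *Proc. 37th Internat. Conf. Algorithmic Learn. Theory*, PMLR 313. arXiv:2602.21328.

[10] Perchet V (2009) Calibration and internal no-regret with random signals. *Proc. 20th Internat. Conf. Algorithmic Learn. Theory*, 68–82.

[11] Principato G, Stoltz G (2025) Adaptive conformal inference through the lens of Blackwell approachability. arXiv:2510.15824.
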